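# Estimation after a threshold-based stopping rule when the shape parameter is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extreme value analysis is often commissioned because a new observation has exceeded the estimated $k$-year return level. For gamma data with known shape, Barlow, Sherlock and Tawn proved that, given the final sample size $n$, this leaves the distribution of the maximum likelihood estimator unchanged. We prove an asymptotic extension in which all parameters are unknown. It covers the generalised extreme value and generalised Pareto distributions with shape $\xi>-1/2$, and the gamma distribution. We maximise the likelihood over a compact set, let $k\to\infty$ with $n=O(k)$, and assume a historical sample of size between $k^{2\kappa+\eta}$ and $k$. Here $\eta>0$ and $\kappa=\max(0,-\xi)$, with $\kappa=0$ for gamma data. When $\kappa=0$, stopping changes the distribution function of a return-level estimator by at most $n^{-1}$ and its mean by at most $n^{-2}$, up to logarithmic factors. For $-1/2<\xi<0$ we obtain bounds that depend on $\xi$, and show that their exponents cannot be improved.

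Keywords: Extreme value theory, maximum likelihood, return levels, stopping rules

## 1 Introduction

Flood defences tend to be reassessed just after a flood. The record then ends with a large value, and its length has been decided by the data. The analyst needs to know how far this affects the estimates on which the new design will rest.

We consider independent and identically distributed (iid) observations $X_1,X_2,\dots$. Annual maxima are usually modelled by the generalised extreme value (GEV) distribution and threshold excesses by the generalised Pareto distribution (GPD). Their distribution functions are
$$
\exp\left\{-\left[1+\xi\,\frac{x-\mu}{\sigma}\right]_+^{-1/\xi}\right\}
\qquad\text{and}\qquad
1-\left[1+\frac{\xi x}{\sigma}\right]_+^{-1/\xi}\quad(x>0).
$$
For a parameter vector $\theta$, the $y$-year return level $x_y(\theta)$ is the $(1-1/y)$th quantile. Likelihood inference in these models is regular when $\xi>-1/2$ (Smith, 1985; Bücher and Segers, 2017).

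Let $\hat\theta_n$ be the maximum likelihood estimator (MLE) from $X_1,\dots,X_n$, and regard the first $m$ observations as historical data. Barlow, Sherlock and Tawn (2020) proposed two rules for the time of the analysis. We state them with the historical data counted in the sample size.

1. **Fixed-threshold stopping rule**
$$N=\inf\{n>m: X_n>c_k\},\qquad c_k=x_k(\theta). \tag{1.1}$$
2. **Variable-threshold stopping rule**
$$N=\inf\{n>m: X_n>x_k(\hat\theta_{n-1})\}. \tag{1.2}$$

Their main theorem concerns rule (1.2) and gamma data with known shape. It says that the sample mean, given $N=n$, has the same distribution as the mean of a sample of fixed size $n$. Stopping therefore adds no bias to the estimated return levels. For the GEV they found by simulation that (1.2) typically causes less bias than (1.1).

The exact result reflects the independence of a gamma sum from all scale-free statistics (Basu, 1955), a property that characterises the gamma distribution (Lukacs, 1955). Exact results on optional stopping are available more generally for parameters on which a group acts (Hendriksen, de Heide and Grünwald, 2021). Changes of location and scale do not act on $\xi$, however, and this is the parameter that matters most for extrapolation. Later work on extremes has studied stopping rules through data analysis and simulation (Belzile and Davison, 2022; Miralles and Davison, 2023). In sequential analysis there are expansions for averages stopped when a perturbed random walk crosses a boundary (Aras and Woodroofe, 1993), and bias formulae justified in an average sense over the parameter (Weng and Coad, 2021). These do not give the distribution of $\hat\theta_N$ given $N=n$ under (1.2).

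We show that the theorem of Barlow et al. extends, to a high order of accuracy as $k$ and $m$ grow, to the regular GEV, GPD and gamma models with every parameter unknown. For $\xi\ge0$ the bias added by rule (1.2) is at most $n^{-2}$, against $n^{-1}$ for rule (1.1), apart from logarithmic factors. We also show that an exact extension is false.

The first-order cancellation behind this result is familiar from recursive residuals and prequential testing (Brown, Durbin and Evans, 1975; Seillier-Moiseiwitsch, Sweeting and Dawid, 1992). Likewise, a single estimated quantile of fixed level is known to have coverage error $O(n^{-1})$ in smooth models (Barndorff-Nielsen and Cox, 1996). Here we must condition on a rare event that involves every earlier estimate, and follow the cancellation to higher order. We must also allow the support to depend on the parameter and the score to have little more than two moments.

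In §2 we give the assumptions and the results for the two rules. In §3 we give lower bounds, and in §4 we discuss what remains open. The proofs are in the Appendix.

## 2 The effect of stopping on the MLE

### 2.1 Notation and assumptions

The model has densities $f(x;\theta')$ and survivor functions $\bar F(x;\theta')$, with $\theta'$ in a compact set $\Theta\subset\mathbb R^d$. The true value $\theta$ is fixed and interior, and $\hat\theta_n$ is a measurable maximiser of the likelihood over $\Theta$. Write $\ell=\log f$ and $s(x)=\nabla\ell(x;\theta)$, where $\nabla$ acts on the parameter. Put $U(x)=\bar F(x;\theta)$ and, for constants $0\le\kappa<1/2$ and $C_0\ge1$,
$$
W=C_0\,U^{-\kappa}\,[1-\log\{U(1-U)\}]^{C_0},\qquad
H_k(\theta',\theta'')=k\,\bar F\{x_k(\theta');\theta''\}.
$$
We assume that the following conditions hold for some $C_0$.

**(C1)** The model is identifiable and $f(x;\cdot)$ is continuous. For some $b>0$, all $\theta'\in\Theta$ and $0<t\le1$,
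$$\int\sup_{\theta''\in\Theta,\ |\theta''-\theta'|\le t}|f(x;\theta'')-f(x;\theta')|\,dx\le C_0t^b .$$

**(C2)** The true density is positive on an open interval $\mathcal X$ and zero elsewhere, and $f(x;\theta)$, $s(x)$ and $\nabla^2\ell(x;\theta)$ are smooth in $x\in\mathcal X$. For $x\in\mathcal X$, the derivatives of $\ell(x;\cdot)$ of order $r=1,\dots,5$ are continuous and bounded by $C_0W(x)^r$ within distance $1/W(x)$ of $\theta$. Also $\mathbb Es(X)=0$, $\mathbb E[s(X);X>x]=\nabla\bar F(x;\theta)$ for $x\in\mathcal X$, and $I=\mathbb E[ss^T]=-\mathbb E[\nabla^2\ell]$ is non-singular.

**(C3)** For large $k$, the derivatives of $H_k$ of order $r=1,2,3$ are continuous and bounded by $C_0W(c_k)^r$ when both arguments are within $1/W(c_k)$ of $\theta$.

**Proposition 1.** *Conditions (C1)–(C3) hold for the three-parameter GEV and the two-parameter GPD, with $\kappa=\max(0,-\xi)$, whenever $\Theta\subset\{\sigma>0,\ \xi>-1/2\}$. They hold with $\kappa=0$ for the gamma distribution with unknown shape $\alpha>0$ and rate $\beta>0$. In each case the vector*
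$$a_k=\mathbb E[s(X)\mid X>c_k]$$
*satisfies $|a_k|\ge ck^\kappa$ for some $c>0$ and all large $k$.*

The quantity to be estimated is $g(\theta)$, where $g$ is a fixed real function that is bounded and measurable on $\Theta$ and four times continuously differentiable near $\theta$. Each parameter and each return level $x_y$ is of this form. We call
$$
\mathrm{SB}_n(g)=\mathbb E[g(\hat\theta_N)\mid N=n]-\mathbb E[g(\hat\theta_n)]
$$
the *stopping bias*. We measure the change in distribution by
$$
\mathrm D_n(g)=\sup_z\big|\mathbb P\{g(\hat\theta_N)\le z\mid N=n\}-\mathbb P\{g(\hat\theta_n)\le z\}\big| .
$$

Fix $\eta>0$ and $C_1>1$. We let $k\to\infty$ with
$$k^{2\kappa+\eta}\le m\le k, \tag{2.1}$$
and set
$$\epsilon_n=k^\kappa/\sqrt n,\qquad \nu=\min(3,1/\kappa)\in(2,3].$$
The notation $x=\tilde O(y)$ means that $|x|\le C(\log k)^Cy$ for large $k$, with $C$ independent of $k$, $m$ and $n$.

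### 2.2 Fixed-threshold stopping rule

The first result gives the benchmark for the variable-threshold rule.

**Proposition 2.** *Assume (C1)–(C3) and (2.1), and let $N$ be given by (1.1). For $m<n\le C_1k$,*
$$
\mathrm{SB}_n(g)=\frac1n\left(1-\frac{n-m-1}{k-1}\right)\nabla g(\theta)^TI^{-1}a_k+\tilde O(n^{-1/2}\epsilon_n^2).
$$

Thus, in the models of Proposition 1, some parameter has a stopping bias of order at least $n^{-1/2}\epsilon_n$ whenever $(n-m)/k$ stays away from 1.

### 2.3 Variable-threshold stopping rule

**Theorem 1.** *Assume (C1)–(C3) and (2.1), and let $N$ be given by (1.2). For $m<n\le C_1k$:*

*(a)* $\mathbb P(N=n)=k^{-1}(1-1/k)^{n-m-1}\{1+\tilde O(\epsilon_n^2)\}$;

*(b)* $\mathrm D_n(g)=\tilde O(\epsilon_n^2)$, *provided that* $\nabla g(\theta)\ne0$;

*(c)* $\mathrm{SB}_n(g)=\tilde O(n^{-1/2}\epsilon_n^{\nu})$.

For $n$ of the typical order $k$, the bounds on the stopping bias are as follows, without logarithmic factors.

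| Model | Fixed threshold | Variable threshold |
|---|---|---|
| $\xi\ge0$, or gamma | $n^{-1}$ | $n^{-2}$ |
| $-1/3\le\xi<0$ | $n^{-1-\xi}$ | $n^{-2-3\xi}$ |
| $-1/2<\xi<-1/3$ | $n^{-1-\xi}$ | $n^{(1+\xi)/(2\xi)}$ |

The reason for the difference emerges in Lemma 3 below. To leading order, rule (1.1) acts on a symmetric statistic through its covariance with $k\mathbf 1\{X_1>c_k\}-1$. Under rule (1.2) this variable is replaced by
$$k\mathbf 1\{X_1>c_k\}-1-a_k^TI^{-1}s(X_1),$$
which is uncorrelated with the score, and so with the leading term of the MLE.

Part (b) also applies to confidence limits $g(\hat\theta_N)+z\,v(\hat\theta_N)/\sqrt N$, where $v$ is smooth and positive on $\Theta$. Applying it to $\{g-g(\theta)\}/v$ shows that their coverage given $N=n$ is within $\tilde O(\epsilon_n^2)$ of their fixed-sample coverage.

Averaging over $N$ gives a comparison with an analysis whose timing is unrelated to the data.

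**Corollary 1.** *Under the assumptions of Theorem 1, let $N'-m$ be geometric on $\{1,2,\dots\}$ with mean $k$, independently of the observations. Then*
$$\mathbb E[g(\hat\theta_N)]-\mathbb E[g(\hat\theta_{N'})]=\tilde O(k^{-1}m^{1/2}\epsilon_m^\nu).$$
*If $\nabla g(\theta)\neq0$, the distribution functions of the two estimators differ uniformly by $\tilde O(k^{2\kappa-1})$.*

When $\kappa=0$ these bounds are $\tilde O\{1/(km)\}$ and $\tilde O(1/k)$.

## 3 Sharpness of the bounds

In this section $N$ is given by the variable-threshold rule.

### 3.1 GEV and GPD observations with an upper end point

**Theorem 2.** *Take the GEV or the GPD as in Proposition 1, with $-1/2<\xi<0$, and let $g$ agree with the upper end point near $\theta$. Let $\eta\ge0$ be sufficiently small, $m=\lceil k^{2\kappa+\eta}\rceil$ and $n=m+1$. Then, for some $c>0$ and all large $k$,*
$$
k\,\mathbb P(N=n)\ge1+c\,\epsilon_n^2,\qquad \mathrm D_n(g)\ge c\,\epsilon_n^2,\qquad \mathrm{SB}_n(g)\le-c\,n^{-1/2}\epsilon_n^\nu .
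$$

Here $\epsilon_n$ is of order $k^{-\eta/2}$. Taking $\eta>0$ shows that, for every $\xi\in(-1/2,0)$, none of the three exponents of $\epsilon_n$ in Theorem 1 can be increased. Taking $\eta=0$ shows that the lower limit in (2.1) cannot be reduced to $k^{2\kappa}$, since $\mathrm D_n(g)$ then fails to tend to zero.

### 3.2 Gamma observations with unknown shape

Exactness also fails in the gamma model once the shape is estimated, and the order $n^{-2}$ is attained.

**Proposition 3.** *Take the gamma model of Proposition 1 and $g(\theta)=\mathbb E_\theta[\log X]$. Assume (2.1) and let $n=m+1$. Then*
$$
\mathrm{SB}_n(g)=\{v'(\alpha)+o(1)\}\frac{(\log k)^2}{2n^2},\qquad
v(\alpha)=\frac{(\log\Gamma)''(\alpha)}{\alpha(\log\Gamma)''(\alpha)-1}.
$$

For example, $v'(1)=-\{\pi^4/36-2\zeta(3)\}/(\pi^2/6-1)^2\approx-0.73$.

## 4 Discussion

When an analysis is triggered by comparison with the current fitted model, the standard MLE behaves almost as it would for a fixed sample size, even though the shape is estimated. Under our assumptions this gives a theoretical counterpart to the reduction in bias that Barlow et al. observed. The ordinary finite-sample bias of the MLE remains. Theorem 1 bounds only the part due to stopping.

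The results are asymptotic, and we have not tried to reduce the logarithmic factors. They give no numerical guarantee for a historical sample as short as the ten values used in the simulations of Barlow et al. For gamma data with known shape, their exact theorem remains the stronger statement.

We have not proved matching lower bounds for the GEV or GPD with $\xi\ge0$, and the lower bounds in §3 concern $n=m+1$. Profile likelihood intervals and the non-regular range $\xi\le-1/2$ are also not treated.

## References

Aras, G. and Woodroofe, M. (1993). Asymptotic expansions for the moments of a randomly stopped average. *Ann. Statist.*, 21, 503–519.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22, 2442–2485.

Barlow, A. M., Sherlock, C. and Tawn, J. (2020). Inference for extreme values under threshold-based stopping rules. *J. R. Statist. Soc. C*, 69, 765–789. arXiv:1901.03151.

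Barndorff-Nielsen, O. E. and Cox, D. R. (1996). Prediction and asymptotics. *Bernoulli*, 2, 319–340.

Basu, D. (1955). On statistics independent of a complete sufficient statistic. *Sankhyā*, 15, 377–380.

Belzile, L. R. and Davison, A. C. (2022). Improved inference on risk measures for univariate extremes. *Ann. Appl. Statist.*, 16, 1524–1549.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. R. Statist. Soc. B*, 37, 149–192.

Bücher, A. and Segers, J. (2017). On the maximum likelihood estimator for the generalized extreme-value distribution. *Extremes*, 20, 839–872.

Hendriksen, A., de Heide, R. and Grünwald, P. (2021). Optional stopping with Bayes factors: a categorization and extension of folklore results, with an application to invariant situations. *Bayesian Anal.*, 16, 961–989.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

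Lukacs, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.*, 26, 319–324.

Miralles, O. and Davison, A. C. (2023). Timing and spatial selection bias in rapid extreme event attribution. *Weather Clim. Extremes*, 41, 100584.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Seillier-Moiseiwitsch, F., Sweeting, T. J. and Dawid, A. P. (1992). Prequential tests of model fit. *Scand. J. Statist.*, 19, 45–60.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika*, 72, 67–90.

Weng, R. C. and Coad, D. S. (2021). Bias approximations for likelihood-based estimators. *Scand. J. Statist.*, 48.

# Appendix

## A Proofs of the results in §2

### A.1 Proof of Proposition 1

*GEV and GPD.* Let $x(\tau;\theta')=\mu'+\sigma'\int_0^\tau e^{\xi'v}dv$, with $\mu'=0$ and $\tau>0$ for the GPD, and let $t(x;\theta')$ be its inverse. Then $\bar F=1-\exp(-e^{-t})$ for the GEV, $\bar F=e^{-t}$ for the GPD, and
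$$\ell=-\log\sigma'-(1+\xi')t-e^{-t},$$
with the last term absent for the GPD. Direct substitution gives
$$
t\{x(\tau;\theta');\theta''\}=\tau+\frac{\log(1+\xi''D)}{\xi''},\qquad
D=\frac{e^{-\xi''\tau}}{\sigma''}\{x(\tau;\theta')-x(\tau;\theta'')\}.
$$
Let $\theta',\theta''$ be complex and within $r_\tau=c(1+|\tau|)^{-2}(1+e^{-\xi\tau})^{-1}$ of $\theta$. There $|\nabla x(\tau;\cdot)|\le C(1+|\tau|)^2(1+e^{\xi\tau})$, so $|D|\le Cc$. For small $c$ the displayed function is therefore analytic and within 1 of $\tau$.

At $x=x(\tau;\theta)$ put $\Lambda=1-\log\{U(1-U)\}$. Then $|\tau|\le C\Lambda$ and $U\le e^{-\tau}\le\Lambda$, so $1/r_\tau\le CU^{-\kappa}\Lambda^C$. On the complex neighbourhood $|\ell(x;\cdot)|\le C\Lambda$, and $|H_k|\le C$ when $x=c_k$. Cauchy's estimates give the derivative bounds in (C2) and (C3).

They also show that $\nabla\bar F(x;\theta)\to0$ at the upper end of $\mathcal X$. Integrating $\partial_x\nabla\bar F=-sf$ then gives the tail identity in (C2). The other score identities and the non-singularity of $I$ are standard for $\xi>-1/2$ (Smith, 1985; Bücher and Segers, 2017).

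On the convex hull of $\Theta$, within the support,
$$|\nabla f|\le Cf\,(1+e^{-t})(1+|t|)^2(1+e^{-\xi't}).$$
This is bounded because $1+2\xi'$ is bounded away from zero. The density vanishes at any end point that depends on the parameter, so it is Lipschitz in $\theta'$, uniformly in $x$. It is also at most $C(1+|x|)^{-1-c}$. These two bounds give (C1).

Finally $a_k=kf(c_k;\theta)\nabla x_k(\theta)$. Its $\sigma$-component is asymptotic to $\sigma^{-1}\int_0^{\log k}e^{-\xi v}dv\ge ck^\kappa$.

*Gamma.* The gradient $\nabla f$ has an integrable envelope on compact parameter sets, and the derivatives of $\ell$ are $O(1+x+|\log x|)=O(\Lambda)$. With the usual exponential family identities, this gives (C1) and (C2). Next, $-\log\bar F=\beta x+\rho(\log\beta x,\alpha)$, where
$$\rho(w,\alpha)=(1-\alpha)w+\log\Gamma(\alpha)-\log\int_0^\infty(1+ve^{-w})^{\alpha-1}e^{-v}dv .$$
This function and all its derivatives are $O(w)$ as $w\to\infty$, locally uniformly in $\alpha$. Implicit differentiation shows that $\beta'x_k(\theta')-\log k$ and all its derivatives are $O(\log\log k)$. Hence
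$$\log H_k(\theta',\theta'')=(1-\beta''/\beta')\log k+O(\log\log k), \tag{A.1}$$
locally uniformly, with the same bound for every derivative of the remainder. Since $H_k(\theta,\theta)=1$, this gives (C3). It also gives $|a_k|\ge c\log k$. ∎

### A.2 Conventions and moment bounds

A linear change of parameter makes $I$ the identity, at the cost of enlarging $C_0$. In the rest of Appendix A, (2.1) holds and $m\le n\le k\log^2k$.

We write $x\lesssim y$ for $x=\tilde O(y)$. A quantity is *negligible* if it is $O(k^{-b})$ for every $b$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Whenever we discard such a complement inside an expectation, the integrand has $L^2$ norm at most a power of $k$, so the error is negligible.

Let $\mathcal F_j=\sigma(X_1,\dots,X_j)$, $S_j=\sum_{i\le j}s(X_i)$, $U_i=U(X_i)$ and $W_i=W(X_i)$. Put
$$p=1/k,\qquad a=a_k,\qquad\lambda=k^\kappa(\log k)^{2C_0+1},\qquad\delta_n=\lambda/\sqrt n .$$
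Then $\delta_n\lesssim\epsilon_n$, $\delta_n\le k^{-\eta/3}$, $\lambda^2/k\lesssim\delta_n^2$ and $a\lesssim\lambda$. Also $W\le\lambda$ whenever $1/2\le kU\le2$.

We have $\mathbb EW^2<\infty$. If $\kappa>0$, then $\mathbb E[W^2;W>t]\le Ct^{2-1/\kappa}(\log t)^C$ for $t\ge3$. If $\kappa=0$, then $\mathbb E[W^2;W>\lambda]$ is negligible. In both cases
$$k\,\mathbb E[W^2;W>t]\lesssim t^2(\lambda/t)^\nu,\qquad\lambda\le t\le k. \tag{A.2}$$
With $w=\min(1,W/\sqrt n)$ it follows that, for $0\le r\le2$,
$$
k\,\mathbb E[W^r;W>\lambda\text{ or }kU<2]\lesssim\lambda^r,\qquad
k\,\mathbb E[w^\nu;W>\lambda]\lesssim\delta_n^\nu,\qquad
\mathbb E[W^2w]\lesssim\delta_n. \tag{A.3}
$$
For the second bound, integrate $k\,\mathbb P(W>t)\lesssim(\lambda/t)^\nu$. For the other two, split at $W=\lambda$.

A *standard sum* is a variable $n^{-1/2}\sum_{i\le n}h(X_i)$ with $\mathbb Eh=0$ and $h\lesssim\min(W,\sqrt n)$. By Bernstein's inequality, it and its partial sums are $\lesssim1$ w.o.p. Let $\bar S_n$ be the standard sum obtained by centring $s\mathbf 1\{W\le\sqrt n\}$, and let
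$$e_n=\min\{1,\ \max(\lambda,W_1,\dots,W_n)/\sqrt n\}.$$
Then
$$
\mathbb E\Big[\big(1+k\mathbf 1\{kU_n<2\}\big)\big(e_n^r+|\bar S_n-S_n/\sqrt n|\big)\Big]\lesssim\delta_n^r,\qquad0\le r\le\nu. \tag{A.4}
$$
For $r=\nu$ this follows from $e_n^\nu\le\delta_n^\nu+\sum_iw(X_i)^\nu\mathbf 1\{W_i>\lambda\}$, (A.3), and (A.2) at $t=\sqrt n$. In each sum the terms with $i<n$ are independent of the first factor, and for $i=n$ that factor is at most $1+k$. Hölder's inequality gives the smaller values of $r$.

The letter $Q$ denotes a quadratic form, and $P$ a sum of a linear and a cubic form, in a bounded number of standard sums. Their coefficients are deterministic and $\lesssim1$, and may change from one appearance to the next.

### A.3 Expansion of the MLE

Let $Z_n=\sqrt n(\hat\theta_n-\theta)$. The first lemma uses the classical Hellinger affinity argument (Ibragimov and Has'minskii, 1981).

**Lemma 1.** *W.o.p., $|Z_n|\le\log k$.*

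*Proof.* Write $f_{\theta'}=f(\cdot;\theta')$. Fatou's lemma and the non-singularity of $I$ give $\int(f_\theta f_{\theta'})^{1/2}\le1-c|\theta'-\theta|^2$ near $\theta$. Identifiability and compactness extend this to $\Theta$.

Cover $\{\theta'\in\Theta:|\theta'-\theta|\ge t\}$ by $O(n^C)$ balls of radius $n^{-2/b}$ centred in that set. If $f^*$ is the supremum of the density over one ball, (C1) gives $\int(f_\theta f^*)^{1/2}\le1-ct^2+C/n$. If $\hat\theta_n$ lies in the ball, then $\prod_i\{f^*(X_i)/f_\theta(X_i)\}^{1/2}\ge1$. By Markov's inequality this has probability at most $Ce^{-cnt^2}$. Take $t=n^{-1/2}\log k$. ∎

**Lemma 2.** *Let $G_n=\sqrt n\{g(\hat\theta_n)-g(\theta)\}$, $u=\nabla g(\theta)$ and*
$$R=n^{-1}\sum_{i\le n}\nabla^2\ell(X_i;\theta)\mathbf 1\{\lambda<W_i\le\sqrt n\}.$$
*W.o.p., $R\lesssim e_n^2$ and*
$$G_n=u\cdot\bar S_n+\delta_nQ+\delta_n^2P+u\cdot R\bar S_n+\tilde O(e_n^\nu). \tag{A.5}$$
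*Here $Q$ involves only $\bar S_n$ and $A_2$, where $A_r$ is the standard sum obtained by centring $\lambda^{1-r}\nabla^r\ell\,\mathbf 1\{W\le\lambda\}$.*

*Proof.* Drop the subscript $n$. The number of $i\le n$ with $W_i>\lambda$ is binomial with mean $\lesssim1$, so it is $\lesssim1$ w.o.p. This gives the bound on $R$. If $e>1/\log k$, then (A.5) holds because all its terms are $\lesssim1$.

Otherwise every $W_i\le\sqrt n/\log k$. By (C2) we can then expand $\nabla\ell(X_i;\theta+z/\sqrt n)$ for $|z|\le\log k$. We expand to first order if $W_i>\lambda$ and to third order if $W_i\le\lambda$. After summing and dividing by $\sqrt n$, the remainders from the first group total $\tilde O(e^3)$. Those from the second group total
$$\tilde O\Big(\delta^3n^{-1}\sum_iW_i^2\mathbf 1\{W_i\le\lambda\}\Big)=\tilde O(\delta^3)$$
w.o.p., by Bernstein's inequality.

For $r=2,3,4$, the sum $n^{-r/2}\sum_i\nabla^r\ell(X_i;\theta)\mathbf 1\{W_i\le\lambda\}$ equals its mean plus $\delta^{r-1}A_r$. The mean is $-I+\tilde O(\delta^2)$ for $r=2$ and $O(\delta^{r-2})$ otherwise. On the present event $S_n/\sqrt n=\bar S+\tilde O(\delta^\nu)$, by (A.2). So there are deterministic arrays $M_r\lesssim1$ such that, uniformly in $|z|\le\log k$,
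$$
\begin{aligned}
n^{-1/2}\sum_{i\le n}\nabla\ell(X_i;\theta+z/\sqrt n)={}&\bar S-z+\delta\{A_2z+M_3[z,z]\}+Rz\\
&+\delta^2\{M_2z+\tfrac12A_3[z,z]+M_4[z,z,z]\}+\tilde O(e^\nu).
\end{aligned} \tag{A.6}
$$
By Lemma 1 we may put $z=Z$, where the left side vanishes. This first gives $Z=\bar S+\tilde O(e)$. Substituting back gives
$$Z=\bar S+\delta\{A_2\bar S+M_3[\bar S,\bar S]\}+\tilde O(e^2).$$
A second substitution gives (A.5) for each coordinate of $Z$. For general $g$, expand $g$ to third order and use $n^{-1/2}\le\delta$. ∎

Under rule (1.2) define, for $j>m$,
$$Y_j=\mathbf 1\{X_j>x_k(\hat\theta_{j-1})\},\qquad B_j=\mathbf 1\{X_j>c_k\},\qquad\pi_j=H_k(\hat\theta_{j-1},\theta).$$
Almost surely $Y_j=\mathbf 1\{kU_j<\pi_j\}$, so $\mathbb E[kY_j\mid\mathcal F_{j-1}]=\pi_j$. Write $\nabla_1,\nabla_2$ for the gradients in the two arguments of $H_k$. Since $H_k=1$ on the diagonal, $\nabla_1H_k(\theta,\theta)=-\nabla_2H_k(\theta,\theta)=-a$. Then (C3), Lemmas 1 and 2 and (A.4) give
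$$
\pi_j-1\lesssim\delta_j\ \text{ w.o.p.},\qquad
\mathbb E\left|\pi_j-1+\frac{a\cdot S_{j-1}}{j-1}\right|\lesssim\delta_j^2. \tag{A.7}
$$
In particular, w.o.p., $Y_j\le\mathbf 1\{kU_j<2\}$ and $\mathbb E[\,|kY_j-1|\,W_j\mid\mathcal F_{j-1}]\lesssim\lambda$.

### A.4 Comparison with a fixed sample size

For any integrable variable $\Psi$, put
$$\Delta_j(\Psi)=\mathbb E[\mathbf 1\{N\ge j\}(kY_j-1)\Psi].$$
Iterating $\mathbf 1\{N>j\}=\mathbf 1\{N\ge j\}\{1-p-p(kY_j-1)\}$ gives the exact identities
$$
\begin{aligned}
\mathbb E[\Psi;N>n]&=(1-p)^{n-m}\,\mathbb E\Psi-p\sum_{j=m+1}^n(1-p)^{n-j}\Delta_j(\Psi),\\
k\,\mathbb E[\Psi;N=n]&=\mathbb E[\Psi;N>n-1]+\Delta_n(\Psi).
\end{aligned} \tag{A.8}
$$

Let $T_n$ be a vector of standard sums, with partial sums $T_j=n^{-1/2}\sum_{i\le j}h(X_i)$. For a function $\psi\lesssim1$ put $\psi_l(t)=\mathbb E\psi(t+T_l)$. We call $\Psi=\psi(T_n)$ *admissible* if it has the following two properties.

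**(S1)** For $\log^2k\le l\le n$, $\psi_l$ differs by a uniformly negligible amount from a function whose gradient is $\lesssim(n/l)^{1/2}$ and has Lipschitz constant $\lesssim n/l$. We denote this gradient by $\nabla\psi_l$.

**(S2)** For all $y$, $\mathbb E|\psi(T_{n-1}+y)-\psi(T_{n-1})|\lesssim|y|+\delta_n$.

**Lemma 3.** *Let $N$ be given by (1.2), let $\Psi$ be admissible, and put $\varrho(x)=k\mathbf 1\{x>c_k\}-1-a\cdot s(x)$. Let either $J=\mathbf 1\{N>n\}$ and $c_J=(1-p)^{n-m}$, or $n>m$, $J=k\mathbf 1\{N=n\}$ and $c_J=(1-p)^{n-m-1}$. Then*
$$\mathbb E[\Psi J]=c_J\,\mathbb E\Psi+O\big(|\mathbb E[\varrho(X_1)\Psi]|\big)+\tilde O(\delta_n^2).$$
*The same holds for rule (1.1) with the term $a\cdot s$ omitted from $\varrho$.*

*Proof.* Since $p\sum_{j\le n}\delta_j^2\lesssim\delta_n^2$, by (A.8) it suffices to show that, for $m<j\le n$,
$$\Delta_j(\Psi)=(1-p)^{j-1-m}\,\mathbb E[\varrho(X_1)\Psi]+\tilde O(\delta_j^2). \tag{A.9}$$

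*Step 1: linearising the threshold.* Put
$$\zeta_j=kB_j-1-\frac{a\cdot S_{j-1}}{j-1},\qquad\chi_j=k(Y_j-B_j)-(\pi_j-1).$$
By (A.7), $kY_j-1-\zeta_j-\chi_j$ has $L^1$ norm $\lesssim\delta_j^2$. The variable $\chi_j$ has mean zero given all observations other than $X_j$. In $\mathbb E[\mathbf 1\{N\ge j\}\chi_j\Psi]$ we may therefore subtract $\psi\{T_n-h(X_j)/\sqrt n\}$ from $\Psi$.

For some deterministic $\delta'\lesssim\delta_j$ we have $|\chi_j|\le k\mathbf 1\{|kU_j-1|\le\delta'\}+\delta'$ w.o.p. This bound depends only on $X_j$. By (S2), the expectation is
$$\lesssim\mathbb E\big[(k\mathbf 1\{|kU-1|\le\delta'\}+\delta')(W/\sqrt n+\delta_n)\big]\lesssim\delta_j\delta_n .$$
Hence $\Delta_j(\Psi)=\mathbb E[\zeta_j\Psi;N>j-1]+\tilde O(\delta_j^2)$.

*Step 2: symmetry.* As $\Psi$ is symmetric in the observations, $\mathbb E[\zeta_j\Psi]=\mathbb E[\varrho(X_1)\Psi]$. Apply (A.8) again, to $\zeta_j\Psi$ at time $j-1$. Then (A.9) follows if
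$$\Delta_i(\zeta_j\Psi)\lesssim\frac{\lambda^2}{i}+\frac{\lambda^2}{n-i},\qquad m<i<j, \tag{A.10}$$
because $p$ times the sum of these bounds is $\lesssim\lambda^2/k\lesssim\delta_n^2$.

*Step 3: proof of (A.10).* Let $l=n-i-1$. If $l<\log^2k$, it is enough to use $\mathbb E[(k\mathbf 1\{kU_i<2\}+1)|\zeta_j|]\lesssim1$. Otherwise, symmetry in $X_{i+1},\dots,X_n$ gives
$$K:=\mathbb E[\zeta_j\Psi\mid\mathcal F_i]=\gamma(T_i)-\frac{a\cdot S_i}{j-1}\,\psi_{l+1}(T_i),$$
where
$$\gamma(t)=\mathbb E\left[\Big\{k\mathbf 1\{X>c_k\}-1-\frac{j-1-i}{j-1}\,a\cdot s(X)\Big\}\,\psi_l\Big(t+\frac{h(X)}{\sqrt n}\Big)\right].$$
The factor in braces has mean zero, and its product with $W$ has $L^1$ norm $\lesssim\lambda$. Subtract $\psi_l(t)$ inside the expectation and use (S1). Up to negligible errors, $\gamma\lesssim\lambda/\sqrt l$ and $\gamma$ has Lipschitz constant $\lesssim\lambda\sqrt n/l$.

Let $K^-$ be $K$ with $(S_i,T_i)$ replaced by $(S_{i-1},T_{i-1})$. Since $j-1\ge i$,
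$$
K^-\lesssim\frac\lambda{\sqrt l}+\frac{\lambda|S_{i-1}|}i,\qquad
K-K^-\lesssim W_i\left(\frac\lambda l+\frac\lambda i+\frac{\lambda|S_{i-1}|}{i\sqrt l}\right).
$$
As $K^-$ is $\mathcal F_{i-1}$-measurable,
$$\Delta_i(\zeta_j\Psi)=\mathbb E\big[(\pi_i-1)K^-+(kY_i-1)(K-K^-);\,N\ge i\big].$$
Now use (A.7), the bound following it, and $\mathbb E|S_{i-1}|\le C\sqrt i$. The result is $\lesssim\lambda^2\{(il)^{-1/2}+1/i+1/l\}$, which proves (A.10).

For rule (1.1) we have $Y_j=B_j$ and $\pi_j=1$. The same proof applies with $a$ replaced by zero. ∎

We record the consequences for polynomials. By (A.3), under either rule,
$$\mathbb E[|\varrho|W]/\sqrt n\lesssim\delta_n,\qquad\mathbb E[|\varrho|Ww]/\sqrt n\lesssim\delta_n^2. \tag{A.11}$$
Multiply $Q$ or $P$ by a smooth cut-off equal to 1 on a ball whose radius is a large power of $\log k$. This makes it admissible and changes expectations negligibly.

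For a product $\Psi$ of two standard sums with summands $h_1,h_2$, we have $\mathbb E[\varrho(X_1)\Psi]=\mathbb E[\varrho h_1h_2]/n\lesssim\delta_n^2$. For $P$, the Lipschitz bound, $\mathbb E\varrho=0$ and (A.11) give $\mathbb E[\varrho(X_1)P]\lesssim\delta_n$. A product of three standard sums has mean $\mathbb E[h_1h_2h_3]/\sqrt n\lesssim\mathbb E[W^2w]\lesssim\delta_n$. Thus, for both choices of $J$,
$$\mathbb E[(Q-\mathbb EQ)J]\lesssim\delta_n^2,\qquad\mathbb EP\lesssim\delta_n,\qquad\mathbb E[PJ]\lesssim\delta_n. \tag{A.12}$$

### A.5 Proof of Proposition 2

Under (1.1), $k\,\mathbb P(N=n)$ is bounded away from zero for $m<n\le C_1k$. By (A.4), (A.5) and (A.12),
$$\mathbb E[G_n\mid N=n]-\mathbb EG_n=u\cdot\mathbb E[S_n\mid N=n]/\sqrt n+\tilde O(\delta_n^2).$$
Given $N=n$, the historical scores have mean zero, the next $n-m-1$ have mean $-a/(k-1)$, and the last has mean $a$. Dividing by $\sqrt n$ gives the result. ∎

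### A.6 Proof of Theorem 1

Let $J=k\mathbf 1\{N=n\}$. We prove that, for all $m<n\le k\log^2k$,
$$
\mathbb EJ-(1-p)^{n-m-1}\lesssim\delta_n^2,\qquad
\sup_z|\mathrm{Cov}(\mathbf 1\{G_n\le z\},J)|\lesssim\delta_n^2,\qquad
\mathrm{Cov}(G_n,J)\lesssim\delta_n^\nu, \tag{A.13}
$$
where the second bound assumes $u\ne0$. For $n\le C_1k$ the first bound keeps $\mathbb EJ$ away from zero, and the theorem follows on dividing by $\mathbb EJ$.

**Part (a).** Apply Lemma 3 with $\Psi=1$.

**Part (b).** Rescale $g$ so that $|u|=1$, and take $T_n=(\bar S_n,A_2)$. By Lemma 2, w.o.p.,
$$G_n=V(T_n)+\tilde O(e_n^2),\qquad V(t)=(u,0)\cdot t+\delta_n\tilde Q(t),$$
where $\tilde Q$ is $Q$ times a smooth cut-off. Its derivatives up to order four are $\lesssim1$. Put $\psi=\mathbf 1\{V\le z\}$ and $\Psi=\psi(T_n)$. All bounds below are uniform in $z$.

*Admissibility.* We use splitting and integration by parts, as in Bally and Caramellino (2016). The function $y=u\cdot s(x)$ is not constant, so its derivative is non-zero on some compact interval in $\mathcal X$. For large $k$ no truncation acts on this interval. There the summand $h$ of $T_n$ is a smooth function of $y$, with derivatives bounded uniformly in $k$.

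Write the law of $X$ as a fixed mixture of two laws. Under the first, $X$ lies in the interval and $y$ has a smooth compactly supported density $f_0$ with $\int(f_0')^2/f_0<\infty$. Among $l\ge\log^2k$ observations, w.o.p. a number $l'\ge cl$ come from this component. Condition on the component labels and on the other observations, and put
$$\mathbf f=\prod_{i\le l'}f_0(y_i),\qquad\partial=\frac{\sqrt n}{l'}\sum_{i\le l'}\frac{\partial}{\partial y_i},\qquad\omega=\sqrt{n/l}.$$
The terms $f_0'(y_i)/f_0(y_i)$ are independent and centred with finite variance, and $f_0''$ is integrable. Hence $\|\partial^r\mathbf f\|_1\le C\omega^r$ for $r\le2$.

Evaluate $V$ at $t+T_l$, and let $\nabla$ act on $t$. We have $\partial^rT_l=O(\omega^{r-1})$ for $r=1,2,3$. Therefore $\partial V=1+\tilde O(\delta_n)$ and $\partial^rV\lesssim\omega^{r-1}$. Define $\mathcal Lv=-\partial(v/\partial V)$. For smooth $\phi$, integration by parts gives
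$$
\begin{aligned}
\int\phi'(V)\mathbf f&=\int\phi(V)\,\mathcal L\mathbf f,\qquad
\nabla\!\int\phi(V)\mathbf f=\int\phi(V)\,\mathcal L(\mathbf f\nabla V),\\
\nabla^2\!\int\phi(V)\mathbf f&=\int\phi(V)\,\{\mathcal L(\mathbf f\nabla^2V)+\mathcal L^2(\mathbf f\,\nabla V\nabla V^T)\}.
\end{aligned}
$$
The three kernels multiplying $\phi(V)$ have $L^1$ norms $\lesssim\omega$, $\omega$ and $\omega^2$ respectively. The second kernel is $(u,0)\mathcal L\mathbf f$ plus a term of $L^1$ norm $\lesssim\delta_n\omega$.

The resulting bounds depend on $\phi$ only through $\sup|\phi|$. Approximating an indicator and averaging over the conditioning proves (S1). It also shows that
$$\nabla\psi_{n-1}(0)=c_*(u,0)+\tilde O(\delta_n)\quad\text{for a scalar }c_*\lesssim1. \tag{A.14}$$
Taking $\phi'$ to approximate the indicator of an interval gives, for all $t$ and $x\ge0$,
$$\mathbb P\{|V(t+T_l)-z|\le x\}\lesssim x+\delta_n^2,\qquad n-2\le l\le n. \tag{A.15}$$
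Since $V$ is Lipschitz, this implies (S2).

*Cancellation.* Using $\mathbb E\varrho=0$, (S1) and (A.11),
$$\mathbb E[\varrho(X_1)\Psi]=\mathbb E[\varrho\,\psi_{n-1}(h/\sqrt n)]=\nabla\psi_{n-1}(0)\cdot\mathbb E[\varrho h]/\sqrt n+\tilde O(\delta_n^2).$$
The vector $\mathbb E[\varrho h]/\sqrt n$ is $\lesssim\delta_n$. Because $\mathbb E[\varrho s]=0$, its first block equals $-\mathbb E[\varrho s;W>\sqrt n]/\sqrt n$, which is $\lesssim\delta_n^2$ by (A.11). So (A.14) gives $\mathbb E[\varrho(X_1)\Psi]\lesssim\delta_n^2$. By Lemma 3 and part (a), $\mathrm{Cov}(\Psi,J)\lesssim\delta_n^2$.

*Return to $G_n$.* For some $L\lesssim1$, w.o.p.,
$$|\mathbf 1\{G_n\le z\}-\Psi|\le\mathbf 1\{|V(T_n)-z|\le L\delta_n^2\}+\sum_{i\le n}\mathbf 1\{W_i>\lambda,\ |V(T_n)-z|\le LW_i^2/n\}.$$
Multiply by $1+k\mathbf 1\{kU_n<2\}$ and take expectations. Condition on $X_n$, and in the $i$th summand also on $X_i$, and apply (A.15). The result is
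$$\lesssim\delta_n^2+\frac{n+k}n\,\mathbb E[W^2;W>\lambda]\lesssim\delta_n^2 .$$
This proves the second bound in (A.13).

**Part (c).** By (A.4) and (A.12), the terms $\delta_nQ$, $\delta_n^2P$ and the remainder in (A.5) contribute $\tilde O(\delta_n^\nu)$ to $\mathrm{Cov}(G_n,J)$. So does replacing the linear term by $u\cdot S_n/\sqrt n$. Two terms are left.

*The score.* Let $m<j\le n$ and $i=j-1$. Conditioning on $\mathcal F_i$ and using the tail identity in (C2) gives, up to a negligible error,
$$\frac{\Delta_j(S_n)}{\sqrt i}=\mathbb E\left[(\pi_j-1)\frac{S_i}{\sqrt i}+\frac{\nabla_2H_k(\hat\theta_i,\theta)}{\sqrt i};\ N>i,\ |Z_i|\le\log k\right].$$
Replacing $S_i/\sqrt i$ by $\bar S_i$ costs $\tilde O(\delta_i^{1+\nu})$. By (C3) and Lemma 2 at sample size $i$, w.o.p.,
$$
\pi_j-1=-\frac{a\cdot\bar S_i}{\sqrt i}+\delta_i^2Q+\tilde O(\delta_ie_i^2),\qquad
\frac{\nabla_2H_k(\hat\theta_i,\theta)}{\sqrt i}=\frac a{\sqrt i}+\delta_i^2M\bar S_i+\tilde O(\delta_i^2e_i),
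$$
with a deterministic matrix $M\lesssim1$. The integrand is therefore
$$(I-\bar S_i\bar S_i^T)\,a/\sqrt i+\delta_i^2P+\tilde O(\delta_ie_i^2).$$
By (A.3), $\mathbb E[\bar S_i\bar S_i^T]=I+\tilde O(\delta_i^2)$. Apply (A.12) with weight $\mathbf 1\{N>i\}$ to the first two terms and (A.4) to the last. Each contributes $\tilde O(\delta_i^3)$, so $\Delta_j(S_n)\lesssim\lambda^3/j$. Since $\mathbb ES_n=0$, (A.8) gives
$$\mathrm{Cov}(S_n/\sqrt n,J)\lesssim n^{-1/2}(\lambda^3/n+\lambda^3/k)\lesssim\delta_n^3 .$$

*The term $u\cdot R\bar S_n$.* This is a finite sum of products $\Psi=R_nA_n$, where now $R_j=\sum_{i\le j}r(X_i)$ and $A_j=\sum_{i\le j}\tau(X_i)$, with
$$|r|\le Cw^2\mathbf 1\{W>\lambda\},\qquad\tau\lesssim w,\qquad\mathbb E\tau=0.$$
By (A.3), $k\,\mathbb E|r|\lesssim\delta_n^2$ and $k\,\mathbb E|r\tau|\lesssim\delta_n^\nu$. Hence $\mathbb E\Psi=n\,\mathbb E[r\tau]\lesssim\delta_n^\nu$.

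Put $R_j'=R_{j-1}+(n-j)\mathbb Er$, so that $\mathbb E|R_j'|\lesssim\delta_n^2$. Then
$$\mathbb E[\Psi\mid\mathcal F_j]=R_j'A_{j-1}+R_j'\tau(X_j)+\{r(X_j)\tau(X_j)+(n-j)\mathbb E[r\tau]\}+r(X_j)A_{j-1}.$$
Conditioning on $\mathcal F_{j-1}$ shows that the first three terms contribute $\tilde O(\delta_j\delta_n^2)$, $\tilde O(\delta_n^3)$ and $\tilde O(\delta_n^\nu)$ to $\Delta_j(\Psi)$.

When $1/2\le\pi_j\le2$, the variable $r(X_j)$ vanishes wherever $Y_j\ne B_j$. Up to a negligible error, the last term therefore contributes
$$\mathbb E[(kB_j-1)r(X_j)]\ \mathbb E[A_{j-1};N>j-1].$$
The first factor is $\lesssim\delta_n^2$. The second is $\lesssim\delta_n$ by (A.8), because for $m<i<j$
$$\Delta_i(A_{j-1})=\mathbb E[(\pi_i-1)A_{i-1}+(kY_i-1)\tau(X_i);N\ge i]\lesssim\delta_i\sqrt{i/n}+\delta_n\lesssim\delta_n .$$
Thus $\Delta_j(\Psi)\lesssim\delta_j\delta_n^2+\delta_n^\nu$. Since $p\sum_{j\le n}\delta_j\lesssim\delta_n$, (A.8) gives $\mathbb E[\Psi J]\lesssim\delta_n^\nu$. This completes the proof of (A.13). ∎

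### A.7 Proof of Corollary 1

W.o.p. $\pi_j\ge1/2$ for all $m<j\le k\log^2k$. So both $N$ and $N'$ are at most $k\log^2k$ w.o.p. Multiply the bounds (A.13) by $p$ and sum over $n$.

For the distribution functions this gives $p\sum_n\delta_n^2\lesssim k^{2\kappa-1}$. For the means, $\mathbb EG_n\lesssim\delta_n$ by Lemma 2 and (A.4), so the difference is
$$\lesssim p\sum_{n>m}n^{-1/2}(\delta_n^\nu+\delta_n^3)\lesssim k^{-1}m^{1/2}\epsilon_m^\nu .\qquad∎$$

## B Proofs of the results in §3

### B.1 Proof of Theorem 2

We reduce the problem to an explicit integral. In this proof $c_0>0$ may decrease from line to line but does not depend on $\eta$. Let $q=1/\kappa-1>1$ and $v^2=\nabla g^TI^{-1}\nabla g$, and put
$$d_k(\theta')=g(\theta')-x_k(\theta'),\qquad\varepsilon=\frac v{d_k(\theta)\sqrt m},\qquad y=\frac{g(\theta)-X_n}{d_k(\theta)},$$
$$Z=\sqrt m\,\{g(\hat\theta_m)-g(\theta)\}/v,\qquad Z'=\sqrt m\,\{g(\hat\theta_n)-g(\theta)\}/v .$$
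We have $d_k(\theta')=-(\sigma'/\xi')e^{\xi'\tau_k}$ with $\tau_k=\log k+O(1/k)$. So $\varepsilon$ is bounded and has the same order as $\epsilon_n$.

On any range $0<y\lesssim1$, the density of $y$ is $k^{-1}(q+1)y^q\{1+\tilde O(1/k)\}$. Also $N=n$ exactly when $y<d_k(\hat\theta_m)/d_k(\theta)-\varepsilon Z$.

*The historical sample.* Apply §A.2 and Lemmas 1 and 2 with $k$ replaced by $m$. This is permitted because $2\kappa<1$. They show that $Z,Z'\lesssim1$ and $d_k(\hat\theta_m)/d_k(\theta)=1+\tilde O(m^{-1/2})$ w.o.p. They also give $\mathbb Ee_m\lesssim m^{\kappa-1/2}$. Since $m\ge k^{2\kappa}$, we have $e_m\le k^{-c_0}$ outside an event of probability $O(k^{-c_0})$ that is independent of $X_n$.

The score has a finite moment of order $2+c$ for some $c\in(0,1]$. By the Berry–Esseen theorem, the distribution function of a standardised projection of $S_m$ is then within $O(m^{-c/2})$ of the normal one (Petrov, 1975, Chapter V). Quantile coupling, Chebyshev's inequality and Lemma 2 give a standard normal variable $G$, independent of $X_n$, with $\mathbb E|Z-G|=O(k^{-c_0})$. In the same way, the unconditional law of $Z'$ is within $O(k^{-c_0})$ of the standard normal law in $L^1$-Wasserstein distance.

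*The final observation.* For $\theta'$ near $\theta$ and $0<g(\theta')-x\le1$, the explicit density gives
$$\nabla\ell(x;\theta')=\Big(-\frac1{\xi'}-1\Big)\frac{\nabla g(\theta')}{g(\theta')-x}+O\big(1+|\log\{g(\theta')-x\}|\big).$$
Suppose $y\lesssim1$ and $e_m\le k^{-c_0}$. Let
$$b=\sqrt m\{g(\hat\theta_n)-X_n\}/v=Z'+y/\varepsilon>0 .$$
Multiply the likelihood equation for $\hat\theta_n$ by $\nabla g(\theta)^TI^{-1}/(v\sqrt m)$. Use (A.6) for the historical terms, and bound the logarithm above by $C(\log m+1/b)$. W.o.p. this gives
$$Z'-Z=\{q+\tilde O(m^{-1/2})\}/b+O(k^{-c_0}).$$
Hence $1/b\lesssim1$, and $b-q/b=t+O(k^{-c_0})$, where $t=Z+y/\varepsilon$. The function $b\mapsto b-q/b$ has derivative at least 1. Therefore
$$Z'=Z+D(t)+O(k^{-c_0}),\qquad D(t)=\tfrac12\big(\sqrt{t^2+4q}-t\big).$$
As $D$ is Lipschitz, for each fixed Lipschitz function $\phi$ we obtain $k\,\mathbb E[\phi(Z');N=n]=\mathcal I(\phi)+O(k^{-c_0})$. Here
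$$\mathcal I(\phi)=(q+1)\iint_{0<y<1-\varepsilon z}\phi\{z+D(z+y/\varepsilon)\}\,y^q\varphi(z)\,dy\,dz,$$
and $\varphi$ is the standard normal density.

*Evaluating the integral.* First, $\mathcal I(1)=\mathbb E(1-\varepsilon G)_+^{q+1}\ge1+c\varepsilon^2$, by strict convexity and expansion at $\varepsilon=0$.

For other $\phi$, substitute $t=z+y/\varepsilon$ and $x=z+D(t)$. Since $t+D=q/D$,
$$\mathcal I(\phi)=(q+1)\,\varepsilon^{q+1}\int_{-\infty}^{1/\varepsilon}(q/D)^qe^{-D^2/2}\,\mathbb E[\phi(G)K(DG)]\,dt,\qquad K(x)=e^x(1-x/q)_+^q .$$
The function $K$ increases on $(-\infty,0]$ and is non-increasing on $[0,\infty)$. It satisfies $K(x)<K(-x)$ for $x>0$, and
$$K(x)=1-\frac{x^2}{2q}-\frac{x^3}{3q^2}+O(x^4).$$
Also $D(t)$ has exact order $1/(1+t)$ for $t\ge0$.

Take $\phi_1(x)=x$. Then $\mathbb E[GK(DG)]$ is negative for every $D>0$ and is asymptotic to $-D^3/q^2$ as $D\to0$. Thus
$$\mathcal I(\phi_1)\le-c\,\varepsilon^{q+1}\int_0^{1/\varepsilon}(1+t)^{q-3}dt\le-c'\varepsilon^{\min(3,q+1)}=-c'\varepsilon^\nu .$$

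Take $\phi_2(x)=(1-|x|)_+-\mathbb E(1-|G|)_+$. Then $\mathbb E[\phi_2(G)K(DG)]$ is the covariance of $\phi_2(G)$ and $\{K(DG)+K(-DG)\}/2$. Both decrease with $|G|$, so the covariance is positive. It is asymptotic to a positive multiple of $D^2$ as $D\to0$. Thus
$$\mathcal I(\phi_2)\ge c\,\varepsilon^{q+1}\int_0^{1/\varepsilon}(1+t)^{q-2}dt\ge c'\varepsilon^2 .$$

Choose $\eta<2c_0/3$, so that $k^{-c_0}=o(\varepsilon^3)$. The bound on $\mathcal I(1)$ gives the first assertion, and $k\,\mathbb P(N=n)$ is bounded above. Unconditionally, $\mathbb E\phi_1(Z')$ and $\mathbb E\phi_2(Z')$ are $O(k^{-c_0})$. So the bound for $\phi_1$ gives the third assertion. The bound for $\phi_2$ gives the second, because $\phi_2$ has total variation 2. ∎

### B.2 Proof of Proposition 3

The statistic $(\log X,X)$ has natural parameter $\vartheta=(\alpha,-\beta)$. Let $\mu(\vartheta)$ be its mean and $\Sigma(\vartheta)$ its covariance matrix. Write $H$ for $H_k$, with its first argument in mean coordinates and its second in natural coordinates. Subscripts on $H$ denote derivatives in the first argument, $\partial_\alpha$ acts on the second, and repeated indices are summed.

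W.o.p. the MLE of $\mu$ is the sample mean of $(\log X,X)$. Let $t$ be the error of this sample mean at size $m$. Conditioning on the historical data gives
$$n\,k\,\mathbb P(N=n)\,\mathrm{SB}_n(g)=\mathbb E\big[mt_1H(\mu+t,\vartheta)+\partial_\alpha H(\mu+t,\vartheta);\ |t|\le m^{-1/2}\log k\big],$$
up to a negligible error. The moments of $t$ are
$$\mathbb E[t_it_j]=\frac{\Sigma_{ij}}m,\qquad\mathbb E[t_1t_it_j]=\frac1{m^2}\frac{d\Sigma_{ij}}{d\alpha},$$
$$\mathbb E[t_1t_it_jt_l]=\frac{\Sigma_{1i}\Sigma_{jl}+\Sigma_{1j}\Sigma_{il}+\Sigma_{1l}\Sigma_{ij}}{m^2}+O(m^{-3}).$$
Expand $H$ to third order in $t$ and $\partial_\alpha H$ to second order, bounding the remainders by (A.1). The expectation becomes
$$
(\Sigma_{1i}H_i+\partial_\alpha H)+\frac1{2m}\Big(\frac{d\Sigma_{ij}}{d\alpha}H_{ij}+\Sigma_{ij}\Sigma_{1l}H_{ijl}+\Sigma_{ij}\partial_\alpha H_{ij}\Big)+\tilde O(m^{-3/2}).
$$
Since $d\mu_i/d\alpha=\Sigma_{1i}$, the first bracket is the total $\alpha$-derivative of $H\{\mu(\vartheta),\vartheta\}=1$, and vanishes. The second bracket is the total $\alpha$-derivative of $\Sigma_{ij}H_{ij}\{\mu(\vartheta),\vartheta\}$.

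On the diagonal $H_{ij}=(\log H)_i(\log H)_j+(\log H)_{ij}$. So (A.1) gives
$$\Sigma_{ij}H_{ij}=(\log k)^2\,\Sigma_{ij}\frac{\partial\log\beta}{\partial\mu_i}\frac{\partial\log\beta}{\partial\mu_j}+O(\log k\,\log\log k),$$
and this relation may be differentiated. The coefficient of $(\log k)^2$ is the asymptotic variance of $\log\hat\beta$. Inverting the gamma information matrix shows that it equals $v(\alpha)$. Finally $k\,\mathbb P(N=n)\to1$ by Theorem 1(a), and the result follows. ∎
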